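# The Value of Target Defense by Sufficiently Fast Turrets and Mobile Defenders in Any Dimension

Claude

*Autonomous unpublished manuscript*

*Abstract*—An Attacker in $\mathbb R^n$, $n\ge2$, tries to approach a compact convex target. It is opposed by mobile Defenders and by Turrets, which stand inside the target and slew at bounded rates. Every Defender is assumed to be at least $\sqrt2$ times as fast as the Attacker. The closed-loop Value is determined at every state in two settings. In the first, one Turret stands at the center of a ball and can out-turn the Attacker at its surface. In the second, there are any number of Turrets, each turning at least twelve times as fast as its line of sight can. The Value is a finite-dimensional max-min: each Turret commits to one intermediate look direction, and the Attacker takes the best point common to the resulting dominance regions. Ordinary dominance regions can give the wrong Value. In both settings, at most $n$ members of the team suffice to achieve the Value of the whole team.

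## I. INTRODUCTION

Air defense combines fixed weapons with interceptors. Von Moll, Maity, Pachter, Shishika, and Dorothy [1] modeled this cooperation as a planar differential game with one Turret, one Defender, and one Attacker. From first-order necessary conditions they argue that the Turret keeps one turning direction. They then intersect dominance regions for the clockwise and counterclockwise choices and take the better outcome. The threats that motivate their model are airborne, however, and a defended site may have several weapons.

This paper treats teams of Turrets and Defenders in any dimension. A look direction is now a point of a sphere, so a Turret has a continuum of ways to turn. A Turret that points away from the Attacker may have to turn through more than $\pi$, along an arc that is not a shortest path. It can also hesitate or change course while its teammates close in. The Attacker must therefore keep a reply available for every way in which the Turrets might turn.

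For teams consisting only of Defenders, Isaacs' geometric method [2] is well understood. Dorothy et al. [3] confine the Attacker to any neighborhood of its initial Apollonius disk. Fu and Liu [4] verify the method for convex targets, and Ivanov and Koshkin [5] prove it exact in discrete time when capture radii are positive. Yan et al. [6] show that three Defenders suffice to guard a half-space in $\mathbb R^3$ whenever the whole team can. Huang et al. [7] show that confinement can fail among obstacles. As for Turrets, the planar one-on-one game is solved in [8]. Biediger et al. [9] study safety regions and simulated attacks in three dimensions, and Lee et al. [10] solve a related one-on-one game between a defender on a hemisphere and a ground intruder. None of these works gives the Value for a mixed team in space, or for Turrets at different sites.

Under the speed conditions stated in the abstract and in Section II, the contributions are: 1) a formula for the closed-loop Value at every state; 2) strategies that guarantee it, to any accuracy, against every path of the opponent; and 3) a reduction of any team to at most $n$ of its members. The main tools are estimates that limit how much the Attacker's best heading can change when a Turret changes its direction of turn.

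Section II defines the game, and Section III gives two tools for building strategies. Section IV introduces the formula and develops its geometry. Section V proves the main theorems, and Section VI concludes. Two calculations are placed in the Appendix.

## II. SCENARIO FORMULATION

The target $G\subset\mathbb R^n$ is compact and convex with nonempty interior, and $d_G$ denotes distance to it. Let $\mathbb S$ be the unit sphere and $\angle(\cdot,\cdot)\in[0,\pi]$ its metric. Turret $i$ stands at $T_i\in\operatorname{int}G$, at distance $\rho_i$ from $\partial G$, and has look direction $u_i\in\mathbb S$. Defender $j$ is at $D_j$ and the Attacker is at $A$. The team is finite and nonempty. The state $\mathbf x=(A,(u_i),(D_j))$ follows any Lipschitz path with

$$\|\dot A\|\le\nu,\qquad \|\dot u_i\|\le\omega_i,\qquad \|\dot D_j\|\le\mu_j. \tag{1}$$

The target obstructs neither Defenders nor lines of sight. Throughout, it is assumed that

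$$\mu_j\ge\sqrt2\,\nu\quad\text{for all }j, \tag{2}$$

and that one of the following holds.

- **(C)** *Central Turret.* There is one Turret, $G$ is a ball centered on it, and $\omega\rho>\nu$.
- **(F)** *Fast Turrets.* There are any number of Turrets, and $\omega_i\rho_i\ge12\nu$ for each.

One of the two is fixed for the analysis. Condition (C) is the Turret assumption of [1], and the examples there ($\mu=\omega=\rho=1$, $\nu=0.7$) also satisfy (2). From now on time is scaled so that $\nu=1$. Let $\sigma<1$ be the largest of the numbers $1/\mu_j$ and $1/(\omega_i\rho_i)$.

Write $y_i(p)=(p-T_i)/\|p-T_i\|$, and let $a_i=y_i(A)$ be the line of sight. Capture occurs when

$$\operatorname{sep}(\mathbf x)=\min_{i,j}\left\{\frac{\angle(u_i,a_i)}{\omega_i},\ \frac{\|A-D_j\|}{\mu_j}\right\} \tag{3}$$

vanishes. Initially $\operatorname{sep}>0$ and $A\notin G$. The game ends at the first time $t_f$ of capture or of arrival in $G$. The Attacker minimizes, and the team maximizes,

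$$J=d_G(A(t_f)). \tag{4}$$

If play never ends, $J=\liminf_{t\to\infty}d_G(A(t))$.

A number $V$ is the *Value* if, for every $\varepsilon>0$, the Attacker can guarantee $J\le V+\varepsilon$ against every team path and the team can guarantee $J\ge V-\varepsilon$ against every Attacker path. A *sampled strategy* observes the state at times $t_k\to\infty$ and moves uniformly along segments or great circles between observations. Both sides will use sampled strategies. The one exception is an arbitrarily short final maneuver, in which the team uses the Attacker's current velocity to obtain exact point capture.

## III. EQUILIBRIUM STRATEGIES

Let $\varrho$ be the product Riemannian distance on states. Given velocities for all agents, let $\mathbf x_h$ be the state after uniform motion for time $h$. Write $D^-\Phi$ and $D^+\Phi$ for the lower and upper limits of $(\Phi(\mathbf x_h)-\Phi(\mathbf x))/h$ as $h\downarrow0$. The first lemma is a version of the aiming constructions in [11], [12].

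**Lemma 1.** *Let $\Phi$ be locally $\Lambda$-Lipschitz on an open set $U$ of states. Suppose that at each state of $U$, for each choice of top-speed velocities by its opponents, one side has admissible velocities giving $D^-\Phi\ge c$. Then for each small $\eta>0$ that side has a sampled strategy for which*

$$\Phi(\mathbf x(t_2))\ge\Phi(\mathbf x(t_1))+c(t_2-t_1)-\eta$$

*whenever the state stays farther than $\eta$ from the complement of $U$ during $[t_1,t_2]$.*

*Proof.* For small $\alpha>0$, let $\Phi^\alpha(\mathbf x)$ be the maximum of $\Phi(\mathbf x')-\varrho(\mathbf x,\mathbf x')^2/(2\alpha)$ over $\varrho(\mathbf x,\mathbf x')\le\eta$. A maximizer $\mathbf x'$ lies within $2\alpha\Lambda<\eta/2$ of $\mathbf x$, and $0\le\Phi^\alpha-\Phi\le\alpha\Lambda^2/2$.

Let $\xi'$ be the gradient of $\varrho(\mathbf x,\cdot)^2/(2\alpha)$ at $\mathbf x'$, and let $\xi$ be the gradient of $-\varrho(\cdot,\mathbf x')^2/(2\alpha)$ at $\mathbf x$. The blocks of $\xi$ and $\xi'$ belonging to any one agent have equal norms. At $\mathbf x'$ we have $D^-\Phi\le\xi'\cdot v$ for every state velocity $v$. By hypothesis, the speed-weighted sum of the side's own block norms therefore exceeds that of its opponents by at least $c$.

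Move each of the side's agents at top speed along its block of $\xi$. Keeping $\mathbf x'$ as a competitor in the maximum shows that $\Phi^\alpha$ gains at least $ch-O(h^2/\alpha)$ over a sampling interval of length $h$. Choose lengths with $\sum h_k=\infty$ and $\sum h_k^2$ sufficiently small. The two incomplete end intervals cost only $O(\max h_k)$. ∎

**Lemma 2.** *A team that observes the Attacker's current velocity can capture within time $\operatorname{sep}(\mathbf x)/(1-\sigma)$, unless $A$ reaches $G$ first.*

*Proof.* Use an agent attaining (3). A Defender copies the Attacker's velocity and closes with its remaining speed $\mu-1$. For a Turret, solve $\dot O=(\dot a a^\top-a\dot a^\top)O$ with $O(0)=I$. This rotation carries $a(0)$ to $a(t)$ and moves no unit vector faster than $\sigma\omega$. In the rotating frame, the Turret turns toward $a(0)$ at rate $(1-\sigma)\omega$. ∎

## IV. CAPTURE GEOMETRIES

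### A. Gates and Dominance Regions

A *gate* $q_i\in\mathbb S$ is a direction through which Turret $i$ plans to pass. Given gates $q=(q_i)$, the arrival times at a point $p$ are

$$\tau_i(p)=\frac{\angle(u_i,q_i)+\angle(q_i,y_i(p))}{\omega_i},\qquad \tau_j(p)=\frac{\|p-D_j\|}{\mu_j}. \tag{5}$$

For each team member put $f_i(p)=\tau_i(p)-\|p-A\|$, and let $F(p;q)$ be the minimum of these over the whole team. A point $p$ is *visible* if the segment $[A,p]$ misses $\operatorname{int}G$. The admissible gates form the set $Q=\prod Q_i$, where

$$Q_i=\begin{cases}\{u_i\},&u_i\cdot a_i>0,\\ \{q\in\mathbb S:q\cdot a_i=0\},&u_i\cdot a_i\le0.\end{cases} \tag{6}$$

Thus a Turret facing away from the Attacker chooses where to cross the equator of its line of sight. The candidate Value is

$$V^*(\mathbf x)=\sup_{q\in Q}\ \min\{d_G(p):p\text{ visible},\ F(p;q)\ge0\}. \tag{7}$$

Fix $0<s<d_G(A)$ and let $G_s=\{d_G\le s\}$, a convex body with $C^1$ boundary. An *entry point* is the first point of $G_s$ on a ray from $A$. Define the time margins

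$$W(\mathbf x,q,s)=\max_{p\in G_s\text{ visible}}F(p;q),\qquad M_s(\mathbf x)=\min_{q\in Q}W(\mathbf x,q,s). \tag{8}$$

**Lemma 3.** *The following hold.*

1) *Maximizers in (8) are entry points, and $W$ is continuous for arbitrary gates.*
2) *$M_s$ is unchanged if each $Q_i$ is replaced by $H_i=\{q\in\mathbb S:q\cdot a_i\ge0\}$. It is continuous in $(\mathbf x,s)$ and locally Lipschitz in $\mathbf x$ with a uniform constant $\Lambda$.*
3) *$M_s\le\operatorname{sep}$, and $W\ge\operatorname{sep}-2(d_G(A)-s)$ for arbitrary gates.*
4) *If $\operatorname{sep}>0$, then $V^*<d_G(A)$, the supremum in (7) is attained, and $M_s$ has the sign of $s-V^*$.*

*Proof.* 1) Along a visible segment from $A$, each $f_i$ decreases at rate at least $1-\sigma$. Hence maximizers are entry points. Visibility is a closed condition, which gives upper semicontinuity. The segment to an entry point stays at distance at least $s$ from $G$, so nearby points are visible from nearby Attacker positions. This gives lower semicontinuity and, by (5), a uniform local Lipschitz bound in $(\mathbf x,q)$.

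2) A shortest arc from $u_i$ to a gate in $H_i$ contains a point of $Q_i$. Using that point as the gate increases no arrival time. The rest follows because $H_i$ rotates at rate at most $\|\dot A\|/\rho_i$.

3) Gates on shortest arcs from $u_i$ to $a_i$ give $W\le F(A;q)=\operatorname{sep}$. For the lower bound, use $F(A;q)\ge\operatorname{sep}$ and the point of $G_s$ nearest to $A$.

4) If a visible point has $F\ge0$ and $d_G<s$, backing up to the entry point gives $W>0$. So $s>V^*$ implies $M_s>0$, while $s<V^*$ implies $M_s<0$ by definition. By 3), $V^*<d_G(A)$. If $V^*>0$, continuity gives $M_{V^*}=0$, and gates attaining this minimum attain (7). If $V^*=0$, all gates do. ∎

For the rest of this section fix the state, $s$, and a level $m>0$. An agent is *tight* at $p$ if $f_i(p)=m$. For distinct entry points $p=A+Le$ and $\bar p=A+\bar L\bar e$, with $e,\bar e\in\mathbb S$, put

$$\delta=\bar L-L,\qquad \Gamma=\bar L(1-e\cdot\bar e)=\frac{\|\bar p-p\|^2-\delta^2}{2L}>0. \tag{9}$$

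Then $e\cdot(\bar p-p)=\delta-\Gamma$. Let $N$ be the outward unit normal of $G_s$ at $p$. When $N\cdot e<0$, define the tangent vector

$$\zeta=\bar p-p-\frac{N\cdot(\bar p-p)}{N\cdot e}\,e. \tag{10}$$

All gradients below are taken at $p$.

### B. Capture by a Defender

The next lemma is a quantitative form of the known strict convexity of a Defender's dominance region [6]; compare also [7, Lemma 8].

**Lemma 4.** *If a Defender is tight at $p$ and $f(\bar p)\ge m$, then $\nabla f\cdot(\bar p-p)\ge\Gamma/2$.*

*Proof.* We have $\|p-D\|=\mu(L+m)$ and $\|\bar p-D\|\ge\mu(\bar L+m)$. Therefore

$$\nabla\tau\cdot(\bar p-p)=\frac{\|\bar p-D\|^2-\|p-D\|^2-\|\bar p-p\|^2}{2\mu^2(L+m)}\ge\delta+\frac{\delta^2-\|\bar p-p\|^2/\mu^2}{2(L+m)}\ge\delta-\frac{\Gamma}{\mu^2}.$$

Subtract $\delta-\Gamma$ and use (2). ∎

### C. Capture by a Turret

Under (F), call a Turret *reversed* if $\angle(-u,a)\le\pi/12$. The *auxiliary gates* of a reversed Turret are all unit vectors orthogonal to $u$. Any other Turret has the single auxiliary gate $u$. Let $Q_i^+$ be $Q_i$ together with the auxiliary gates. Under (C), let $Q_i^+=Q_i$. Put $Q^+=\prod Q_i^+$.

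When one Turret is being examined, translate and rescale length and time so that $T=0$ and $\omega=1$. Write $p=ry$ and $\bar p=\bar r\bar y$ with $y,\bar y\in\mathbb S$, and put $\psi=\angle(q,y)$. Under (F), every entry point with $f\ge0$ satisfies

$$L\le2\pi,\qquad \angle(a,y)\le L/12. \tag{11}$$

A tight Turret with a gate in $Q_i^+$ has $y\cdot a>0$. This follows from (11) under (F), and holds at every entry point of the ball under (C). Such a Turret also has $0<\psi<\pi$:

- An equatorial gate differs from $\pm y$ because $y\cdot a>0$.
- An auxiliary gate of a reversed Turret differs from $\pm y$ because $\angle(-u,y)\le\pi/4$.
- If $q=u$, then $\psi=L+m>0$. Either $u\cdot a\ge0$, so that $y\ne-u$, or the Turret is not reversed and $\psi<11\pi/12+L/12<\pi$.

Thus $f$ is smooth near $p$. Let $g$ be the unit tangent at $y$ of the shortest arc from $q$. Then $q=y\cos\psi-g\sin\psi$, $\nabla f=g/r-e$, and

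$$\nabla f\cdot(\bar p-p)=\frac{\bar r}{r}\,g\cdot\bar y-\delta+\Gamma. \tag{12}$$

The route $u\to q\to y$ is *straight* if its two legs form one great-circle arc

$$\gamma(t)=u\cos t+w\sin t,\qquad 0\le t\le\ell=L+m<2\pi. \tag{13}$$

Here $w$ is its *initial direction*, and $g=\gamma'(\ell)$. The next two lemmas are stated in the rescaled units and proved in the Appendix.

**Lemma 5.** *Assume (C). Let the Turret be tight at $p$ with gate $q\in Q$, and let $N\cdot e<0$.*

1) *If $f(\bar p)\ge m$ for the same gate, then $\nabla f\cdot\zeta>0$.*
2) *Let $m\le1/2$, and let the Turret also be tight at $\bar p$ for some gate in $Q$. If both routes are straight and longer than $\pi$, with initial directions $w$ and $\bar w$, then*

$$\nabla f\cdot\zeta\ge\Gamma-\tfrac14\bar L(1-w\cdot\bar w).$$

**Lemma 6.** *Assume (F). Let a Turret be tight at $p$ with a gate in $Q_i^+$.*

1) *If $f(\bar p)\ge m$ for the same gate, then $\nabla f\cdot(\bar p-p)\ge\Gamma/2$.*
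2) *Let $m\le1/20$. Suppose the Turret is reversed and its route is straight with initial direction $w$. If $f(\bar p)\ge m$ for an auxiliary gate $\bar w$, then*

$$\nabla f\cdot(\bar p-p)\ge\tfrac12\Gamma-\tfrac12\bar L(1-w\cdot\bar w).$$

### D. Simultaneous Capture

A probability vector $\lambda$ on the team *balances* at an entry point $p$ if it is supported on tight agents and $\sum\lambda_i\nabla f_i$ is a nonnegative multiple of $N$. For any numbers $b_i$, linear programming duality gives

$$\sup_{N\cdot\xi<0}\ \min_{i\text{ tight}}(\nabla f_i\cdot\xi+b_i)=\min_{\lambda\text{ balancing}}\sum\lambda_ib_i, \tag{14}$$

where an empty minimum is $+\infty$.

**Lemma 7.** *Let $q\in Q^+$.*

1) *If $\lambda$ balances at $p$, then every other entry point $\bar p$ has $f_i(\bar p)<m$ for some $i$ with $\lambda_i>0$.*
2) *If $W(\mathbf x,q,s)=m$, the maximizer is unique and has a balancing vector with at most $n$ nonzero entries.*

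*Proof.* 1) Each tight agent has $\nabla f_i\cdot e<0$, so balance forces $N\cdot e<0$. Since $N\cdot(\bar p-p)\le0$, (10) gives

$$\nabla f_i\cdot\zeta\ge\nabla f_i\cdot(\bar p-p),\qquad \sum\lambda_i\nabla f_i\cdot\zeta=0. \tag{15}$$

If the claim failed, Lemmas 4–6 would make every term with $\lambda_i>0$ positive.

2) A maximizer has a visible neighborhood, so it is a local maximizer on $G_s$. Then (14) with $b=0$ supplies a balancing vector, and 1) gives uniqueness. Apply Carathéodory's theorem to the projections of the gradients onto the $(n-1)$-dimensional tangent space. Some convex combination of at most $n$ gradients is a multiple of $N$. Taking the product with $e$ shows that the multiple is positive. ∎

**Lemma 8.** *Let $M_s(\mathbf x)=m>0$.*

1) *$W(\mathbf x,q,s)\ge m$ for all $q\in Q^+$.*
2) *If $q\in Q$ attains $M_s$, every Turret that is tight at its maximizer has a straight route. If $u_i\in Q_i^+$, that route is a shortest arc, of length less than $\pi$.*

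*Proof.* Let $M_s^+=\min_{Q^+}W$, and first suppose $M_s^+>0$. Take minimizing gates $q$, their unique maximizer $p$, and a Turret that is tight at level $M_s^+$.

No change of this Turret's gate can lower $\tau(p)$ while raising $\tau$ nowhere. Nor can arbitrarily small changes lower $\tau$ throughout a fixed neighborhood of $p$. In either case, uniqueness and compactness would give $F<M_s^+$ on the whole visible part of $G_s$, contrary to minimality.

If $u\in Q_i^+$, apply the first observation to the gate $u$. The route has length $\angle(u,y)$, so it is a shortest arc. The Turret is then also tight with gate $u$, so this length is less than $\pi$.

Otherwise $u\cdot a<0$, and $\tau$ is smooth in the gate and in $p$. The gate lies on the great sphere with pole $a$, or on the one with pole $-u$. By the second observation, $\tau(p)$ is stationary as the gate moves on that sphere. So the incoming and outgoing unit tangents at the gate have equal components along it. Both have positive components toward the pole. They are therefore equal, and the route is straight.

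Now replace the gate of each tight Turret that lies outside $Q_i$ by the first equator crossing of its route. Both new legs are shorter than $\pi$. This is clear for a shortest arc. For a reversed Turret, the first leg is within $\pi/12$ of $\pi/2$ and the total is at most $5\pi/4$. Thus $f_i(p)$ and $\nabla f_i$ are unchanged. Give the other Turrets any gates in $Q_i$. Lemma 7 now yields $M_s\le M_s^+$. Hence $M_s^+=M_s$ whenever $M_s^+>0$.

Finally, suppose $M_s^+<m$. By continuity and Lemma 3(3), some $s'\ge s$ has $0<M_{s'}^+<m\le M_{s'}$, a contradiction. This proves 1). Minimizers over $Q$ are therefore minimizers over $Q^+$, which proves 2). ∎

## V. FULL SOLUTION

It will be shown that the team can stop a positive margin from rising, and that the Attacker can stop a small positive margin from falling. The gate sets move with the Attacker. The next lemma shows that this has no first-order effect on a straight route.

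**Lemma 9.** *Let a Turret be tight at $p$ in state $\mathbf x$, with gate $q\in Q_i$ and a straight route of initial direction $w$. Along a sequence $h\to0$, let $\mathbf x',\mathbf x''\to\mathbf x$ with $\varrho(\mathbf x',\mathbf x'')=O(h)$, and let $q'\in H_i(\mathbf x')$ tend to $q$. Then there are gates $q''\in H_i(\mathbf x'')$ tending to $q$ such that, whenever $p'\to p$,*

$$\tau(p';u'',q'')\le\tau(p';u',q')-w\cdot(u''-u')/\omega+o(h). \tag{16}$$

*Proof.* Take $\omega=1$. Choose a rotation $O=I+\Omega+O(h^2)$ with $Ou'=u''$, where $\Omega$ is skew and of size $O(h)$. Replacing $(u',q')$ by $(Ou',Oq')$ preserves the first leg and changes the second by $-g\cdot\Omega y+o(h)$. The pairs $(y,g)$ and $(u,w)$ are equally oriented orthonormal bases of one plane. Hence

$$g\cdot\Omega y=w\cdot\Omega u=w\cdot(u''-u')+o(h).$$

If $q\cdot a>0$, take $q''=Oq'$. Otherwise $Oq'\cdot a''\ge-O(h)$, and the arc toward $y$ enters the hemisphere transversally. Advance $Oq'$ toward $y$ by a sufficiently large constant multiple of $h$ to obtain $q''$. The first leg grows by at most that amount, and the second shrinks by that amount up to $o(h)$. ∎

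**Lemma 10.** *If $M_s(\mathbf x)>0$, the team has velocities for which $D^+M_s\le0$ against every Attacker velocity.*

*Proof.* Take minimizing gates $q$ and their maximizer $p$. Tight Defenders head for $p$, and tight Turrets follow their routes, all at top speed. Along any sequence $h\to0$, choose gates $q_h\in\prod H_i(\mathbf x_h)$ tending to $q$, using Lemmas 8 and 9 for the tight Turrets. The corresponding maximizers $p_h$ tend to $p$, by continuity and uniqueness.

At $p_h$, each tight agent's arrival time has fallen by at least $h-o(h)$, while the Attacker's has fallen by at most $h$. In the original state, points near $p$ are visible, and the minimum defining $F$ there is attained by an agent tight at $p$. Therefore

$$M_s(\mathbf x_h)\le F(p_h;q)+o(h)\le M_s(\mathbf x)+o(h),$$

with $F$ evaluated in state $\mathbf x$. ∎

Put $m_0=1/(20\max\omega_i)$, or $m_0=1$ if there is no Turret. Let $K$ be the convex hull of the unit vectors pointing from $A$ to points of $G_s$. It is compact.

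**Lemma 11.** *Let $0<m=M_s(\mathbf x)\le m_0$. For any Defender velocities and any Turret velocities $\dot u_i=\omega_i\bar w_i$ with $\|\bar w_i\|=1$, some Attacker velocity $v\in K$ gives $D^-M_s\ge0$.*

*Proof.* An *extremal* consists of minimizing gates $q\in Q$, their maximizer $p$, and a balancing vector $\lambda$. It has a heading $e$ and, for each tight Turret, an initial direction $w_i$. For the other Turrets let $w_i$ be any unit vector.

*Step 1: a bound on the derivative.* For every $v$,

$$D^-M_s\ge\inf_{\text{extremals}}\Big[\sum_{\text{Turrets}}\lambda_i(1-w_i\cdot\bar w_i)-(1-e\cdot v)\Big]. \tag{17}$$

To prove this, take a sequence $h\to0$ realizing $D^-M_s$, with minimizing gates $q_h\in Q(\mathbf x_h)$. The graph of $Q$ is closed, so along a subsequence $q_h$ tends to a minimizer $q$ at $\mathbf x$. Let $p$ be its maximizer.

Choose gates $q''_h\in\prod H_i(\mathbf x)$ tending to $q$, using Lemma 9 with $\mathbf x'=\mathbf x_h$ and $\mathbf x''=\mathbf x$ for the tight Turrets. Their maximizers $p_h$ tend to $p$, and $F(p_h;q''_h)\ge m$ by Lemma 3(2).

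If $N\cdot\xi<0$, then $p_h+h\xi$ lies in $G_s$ and is visible in state $\mathbf x_h$ for small $h$. In that state, with gates $q_h$, each tight agent satisfies

$$f_i(p_h+h\xi)\ge m+h(\nabla f_i\cdot\xi+b_i)+o(h).$$

Here $b_i=e\cdot v-w_i\cdot\bar w_i$ for a Turret, by (16), and $b_i=e\cdot v-1$ for a Defender. The other agents stay above $m$ by a fixed amount. Now (14) gives (17).

*Step 2: case (F).* Give each reversed Turret the auxiliary gate $\bar w_i$, which it would reach by continuing its present motion for a quarter turn. Give every other Turret the gate $u_i$. By Lemma 8(1), some entry point $\bar p$ has margin at least $m$ for these gates. Let $v=\bar e$ be the heading to $\bar p$.

Consider any extremal. If $p=\bar p$, its bracket in (17) is nonnegative. Otherwise apply Lemma 4 to the tight Defenders and Lemma 6(2) to the tight reversed Turrets. By Lemma 8(2), the remaining tight Turrets have the same $f_i(p)$ and $\nabla f_i$ with gate $u_i$, so Lemma 6(1) applies to them. Balance and convexity of $G_s$ give

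$$0\ge\sum\lambda_i\nabla f_i\cdot(\bar p-p)\ge\frac{\bar L}{2}\Big[(1-e\cdot\bar e)-\sum_{\text{Turrets}}\lambda_i(1-w_i\cdot\bar w_i)\Big].$$

Thus the right side of (17) is nonnegative.

*Step 3: case (C).* Index extremals by $k,l$, and now let $\lambda_k$ and $w_k$ denote the Turret's weight and initial direction in extremal $k$. Any two extremals satisfy

$$2(1-e_k\cdot e_l)\le\lambda_k(1-w_k\cdot w_l). \tag{18}$$

This is trivial if $p_k=p_l$, so suppose otherwise. Every Defender has $f\ge m$ at both points, so Lemma 7(1) gives $\lambda_k,\lambda_l>0$. Both routes are then straight. If one had length at most $\pi$, it would be a shortest arc, and its endpoint would have $F\ge m$ for every gate. That point would be a second maximizer for the other extremal. So both routes are longer than $\pi$. Inserting Lemmas 4 and 5(2) in (15), with $p=p_k$ and $\bar p=p_l$, gives

$$0\ge\tfrac12\Gamma-\tfrac14\lambda_k\bar L(1-w_k\cdot w_l),$$

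which is (18).

It remains to average, much as in the proof of Kirszbraun's extension theorem. The bracket in (17) is affine in $v$, and $K$ is compact and convex. By the minimax theorem [13], it suffices to make each finite convex combination of brackets nonnegative with some $v\in K$.

Let the weights be $c_k$, and put $S=\sum c_k\lambda_k$. If $S=0$, (18) shows that all headings coincide, and this heading serves as $v$. Otherwise set

$$v=\frac1S\sum c_l\lambda_le_l,\qquad w^*=\frac1S\sum c_l\lambda_lw_l.$$

By (18),

$$\sum c_k(1-e_k\cdot v)\le\frac S2(1-\|w^*\|^2)\le S(1-\|w^*\|)\le\sum c_k\lambda_k(1-w_k\cdot\bar w),$$

as required. ∎

**Theorem 1** (Full Solution). *Let $n\ge2$, and assume (2) and either (C) or (F). From every nonterminal state, the game (1)–(4) has the Value*

$$V(\mathbf x)=\max_{q\in Q}\ \min\big\{d_G(p):p\text{ visible},\ \|p-A\|/\nu\le\tau_i(p)\text{ for every team member }i\big\}, \tag{19}$$

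*with arrival times (5) and gates (6).*

*Proof.* The right side is $V^*$, and the maximum is attained by Lemma 3.

*The team's guarantee.* There is nothing to prove if $V^*=0$. Otherwise fix $0<s<V^*$, so that initially $M_s<0$. By Lemma 10, Lemma 1 applies to $\Phi=-M_s$ with $c=0$ on $U=\{d_G(A)>s,\ M_s>0\}$. Take $\eta$ small.

While $d_G(A)>s+\eta$, the conclusion of Lemma 1 holds on every interval where $M_s>\Lambda\eta$. Hence $M_s\le(\Lambda+1)\eta$. By Lemma 3(3), the Attacker cannot reach $d_G(A)=s+2\eta$ without $\operatorname{sep}\le(\Lambda+5)\eta$. As soon as this last inequality holds, the team switches to the maneuver of Lemma 2. Whether or not the switch occurs,

$$J\ge s-\frac{(\Lambda+5)\eta}{1-\sigma}.$$

This bound can be made arbitrarily close to $V^*$.

*The Attacker's guarantee.* Let $d_0$ be the initial distance to $G$. Fix $V^*<s<d_0$ and $\varepsilon>0$, and let $m_1>0$ be the initial value of $\min(M_s,m_0)$. Put

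$$\Phi=\min(M_s,m_0)-\frac{m_1}{2d_0}\,d_G(A),\qquad U=\{d_G(A)>s+\varepsilon,\ M_s>0\}.$$

By convexity of $d_G$, every $v\in K$ decreases $d_G(A)$ on $U$ at rate at least $\varepsilon/(\varepsilon+\operatorname{diam}G_s)$. Where $M_s\le m_0$, Lemma 11 controls the first term of $\Phi$. Elsewhere that term is locally constant. So Lemma 1 applies with some $c>0$.

Choose $\eta<\varepsilon$ with $(\Lambda+1)\eta<m_1/2$. As long as $d_G(A)>s+2\varepsilon$ and $M_s>\Lambda\eta$,

$$\min(M_s,m_0)\ge\Phi\ge m_1/2+ct-\eta.$$

Thus $M_s$ cannot fall to $\Lambda\eta$ during this phase, and no capture occurs because $\operatorname{sep}\ge M_s$. Since the left side is bounded, the Attacker reaches distance $s+2\varepsilon$ in finite time. With sampling intervals shorter than $\varepsilon$, it stops at the first observation with $d_G(A)\le s+3\varepsilon$. Then $J\le s+3\varepsilon$, which can be made arbitrarily close to $V^*$. ∎

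The following extends to mixed teams the three-Defender reduction of [6].

**Theorem 2** (Team Reduction). *Under the assumptions of Theorem 1, let $V_I$ be the Value when only the nonempty subteam $I$ is present. Then*

$$V=\max_{|I|\le n}V_I.$$

*Proof.* Every subteam satisfies (2) and either (C) or (F), and (19) gives $V_I\le V$. Suppose $V>0$. For $s$ slightly above $V$ we have $M_s>0$. By Lemma 7, the support $I$ of a suitable balancing vector has at most $n$ members and has margin $M_s^I=M_s$. One subteam occurs along a sequence $s\downarrow V$. By continuity its margin at $s=V$ is zero, so $V_I=V$ by Lemma 3(4). ∎

In the plane, an equator consists of two points, and the choice of gate is the clockwise or counterclockwise choice of [1]. Theorem 2 then reduces every team satisfying the assumptions to games with at most two members. In space, triples suffice.

If every Turret has $u_i\cdot a_i>0$, then (19) is the ordinary intersection of dominance regions. In general the gates cannot be omitted. For example, take (C) with no Defender, $\nu=\omega=1$, $T=0$, $u=-a$, and $\|A\|>\rho+\pi$. A Turret that knows the Attacker's path in advance captures by time $\pi$, and the ordinary dominance region predicts $\|A\|-\rho-\pi$. For any equatorial gate, however, tilting the heading by a small angle $\beta$ away from the gate gains time of order $\beta$. It loses only $O(\beta^2)$ in radial progress. By symmetry all gates are equivalent, so $V<\|A\|-\rho-\pi$. No open-loop Attacker path guarantees this Value.

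## VI. CONCLUSION

The closed-loop target defense game has been solved in every dimension for Defenders at least $\sqrt2$ times as fast as the Attacker, together with either one central Turret that out-turns it or any number of Turrets satisfying (F). Under these conditions the Value is obtained by choosing one gate per Turret, and at most $n$ team members determine it. The constants $\sqrt2$ and $12$ are sufficient and are not claimed to be optimal. Slower teams, Turrets outside the target, separate pan and tilt limits, and multiple Attackers are not covered.

## APPENDIX

Put $\theta=\angle(y,\bar y)$. From $q=y\cos\psi-g\sin\psi$, every real $\beta$ satisfies

$$\frac{q\cdot\bar y-\cos(\psi+\beta)}{\sin\psi}=\sin\beta-\cot\psi\,(\cos\beta-\cos\theta)-g\cdot\bar y. \tag{20}$$

### A. Proof of Lemma 5

Here $r=\bar r>1$ and $N=y$. Let $\cos\alpha=-y\cdot e$ with $0\le\alpha<\pi/2$. By (10) and (12),

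$$\nabla f\cdot\zeta=g\cdot\bar y-\delta+\Gamma+\kappa(1-\cos\theta),\qquad \kappa=\frac{r-g\cdot e}{\cos\alpha}. \tag{21}$$

Since $g\cdot e\le\sin\alpha$, we have $\kappa\ge r(1-\sin\alpha)/\cos\alpha\ge\frac12r\cos\alpha$. Since $\bar p$ is an entry point,

$$\bar L^2\le\|A\|^2-r^2=L^2+2Lr\cos\alpha.$$

Consequently $\kappa\ge\delta/2+\delta^2/(4L)$. It follows that, for $|\delta|\le\pi$,

$$\kappa(1-\cos\delta)\ge\delta-\sin\delta+\frac{\delta^4}{24L}. \tag{22}$$

For $\delta\ge0$, use $1-\cos\delta\ge\delta^2/6$ and $\frac\delta2(1-\cos\delta)\ge\delta-\sin\delta$; the latter follows from $\tan(\delta/2)\ge\delta/2$. For $\delta<0$, the right side of (22) is nonpositive, because $|\delta|<L$ and $|\delta|-\sin|\delta|\ge|\delta|^3/12$.

*Part 1).* The hypothesis gives $\psi+\delta\le\angle(q,\bar y)$, so $\delta\le\theta$. If $\delta\le-\theta$, then $g\cdot\bar y-\delta\ge\theta-\sin\theta\ge0$ and (21) is positive.

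Otherwise $E=\cos\delta-\cos\theta\ge0$. Also $-(\psi+\delta)\le\theta-\psi\le\angle(q,\bar y)$, so $q\cdot\bar y\le\cos(\psi+\delta)$. Equations (20)–(22) give

$$\nabla f\cdot\zeta\ge\Gamma+\frac{\delta^4}{24L}+(\kappa-\cot\psi)E. \tag{23}$$

This is positive if $\cot\psi\le0$, so let $\cot\psi>0$.

If $q\cdot a=0$, then $-g\cdot e=(y\cdot A)\cot\psi/L$, where $y\cdot A=r+L\cos\alpha$. Hence $\kappa\ge\cot\psi$, and (23) is positive.

If $q=u$, then $\cot\psi<1/\psi<1/L$. Moreover,

$$E\le\tfrac12\|\bar p-p\|^2-\tfrac12\delta^2+\tfrac1{24}\delta^4=L\Gamma+\tfrac1{24}\delta^4.$$

Again (23) is positive.

*Part 2).* The route lengths satisfy $\ell-\pi=\angle(-u,y)$ and $\bar\ell-\pi=\angle(-u,\bar y)$. Thus $|\delta|=|\bar\ell-\ell|\le\theta$. By (13),

$$g\cdot\bar y=\sin\delta-\cos\ell\,\sin\bar\ell\,(1-w\cdot\bar w).$$

On $[0,\pi]$, the maximum of $4\sin\beta-\beta$ is $\sqrt{15}-\arccos\frac14<\pi-\frac12$. Therefore $|\sin\bar\ell|\le(\bar\ell-\frac12)/4\le\bar L/4$. Substituting in (21) and using (22) proves the claim. ∎

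### B. Proof of Lemma 6

Let $z=\|\bar y-y\|$ and $b=\|\bar p-p\|^2=(\bar r-r)^2+r\bar rz^2$. Since $r,\bar r\ge12$, we have $b\ge144z^2$ and

$$\Big|\Big(\frac{\bar r}r-1\Big)g\cdot\bar y\Big|\le\frac{|\bar r-r|\,z}{r}\le\frac{b}{288}.$$

By (9), (11), and (12),

$$\nabla f\cdot(\bar p-p)-\frac\Gamma2\ge g\cdot\bar y-\delta-\frac{\delta^2}{4L}+\Big(\frac{36}L-\frac12\Big)z^2. \tag{24}$$

*Part 1).* By (11), $\theta\le\pi/3$, so $\theta^2\le1.1z^2$. Also $\psi\ge L/8$: either $q=u$ and $\psi>L$, or $\psi\ge\pi/4$.

Put $\beta=\angle(q,\bar y)-\psi$. Then $-L\le\delta\le\beta$ and $|\beta|\le\theta$. The function $t+t^2/(4L)$ increases for $t\ge-L$. Using (20) and $\cot\psi\le1/\psi$,

$$\delta+\frac{\delta^2}{4L}-g\cdot\bar y\le\frac{\theta^3}6+\frac{z^2}{2\psi}+\frac{\theta^2}{4L}\le\Big(0.2+\frac{4.3}L\Big)z^2.$$

As $L\le2\pi$, the right side of (24) is nonnegative.

*Part 2).* We have $L\le\ell\le\pi+\angle(-u,y)$ and $\bar L\le\pi/2+\angle(\bar w,\bar y)\le\pi+\angle(-u,\bar y)$. Combining these with (11) and $\angle(-u,a)\le\pi/12$ shows that both $y$ and $\bar y$ lie within $2\pi/11$ of $-u$. In particular $L\le13\pi/11$, so the coefficient of $z^2$ in (24) exceeds $9$.

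Put

$$\varphi=\angle(w,y)=\ell-\pi/2,\qquad \bar\varphi=\angle(\bar w,\bar y),\qquad \beta=\bar\varphi-\varphi,\qquad Y=\|\bar w-w\|.$$

Both $\varphi$ and $\bar\varphi$ lie within $2\pi/11$ of $\pi/2$. Hence $L$ and $L+\beta$ are at least $9\pi/11-m>2.5$. Also $-L\le\delta\le\beta$. By (24), it suffices to show that

$$\delta+\frac{\delta^2}{4L}-\frac{(L+\delta)Y^2}{4}\le g\cdot\bar y+9z^2. \tag{25}$$

The left side is convex in $\delta$. At $\delta=-L$ it equals $-3L/4<-1\le g\cdot\bar y$. It remains to check $\delta=\beta$.

Let $\chi=\cos\bar\varphi-\cos\varphi$. By (13),

$$\chi=\bar w\cdot(\bar y-y)-\tfrac12Y^2\cos\varphi,\qquad w=y\cos\varphi-g\sin\varphi.$$

On the stated range of angles, $|\cos|\le0.541$, $1/\sin\le1.19$, and $|\cot|\le0.65$. As $Y\le2$, it follows that $|\chi|\le z+0.541Y$. Furthermore,

$$-\frac{\chi}{\sin\varphi}=g\cdot\bar y+\frac{\cot\varphi}2(z^2+Y^2)-\frac{(\bar w-w)\cdot(\bar y-y)}{\sin\varphi}\le g\cdot\bar y+0.33(z^2+Y^2)+1.19zY.$$

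Between $\cos\varphi$ and $\cos\bar\varphi$, the first and second derivatives of $\arccos$ are bounded in absolute value by $1.19$ and $0.91$. Taylor's theorem gives

$$\beta+\frac{\beta^2}{4L}\le-\frac\chi{\sin\varphi}+0.6\chi^2\le g\cdot\bar y+0.93z^2+1.84zY+0.51Y^2.$$

Subtract $(L+\beta)Y^2/4\ge0.625Y^2$. Since $1.84zY-0.115Y^2\le7.36z^2$, the left side of (25) at $\delta=\beta$ is at most $g\cdot\bar y+8.29z^2$. This proves (25). ∎
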